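\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amssymb,amsthm,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}

\title{Network targets of Hamiltonian networks based on non-symplectic integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian network (HNet) is trained by fitting a numerical integrator to trajectory data, and a network target is a Hamiltonian that fits all the data exactly. Formal series suggest that a non-symplectic integrator leaves the HNet with no target and with a positive minimal loss. We show that, among explicit Runge--Kutta methods, only the single Euler step can have a positive minimal loss. The classical method RK4 has a smooth exact target on any bounded domain for every smooth map near the identity, symplectic or not, if and only if the number $d$ of degrees of freedom is at most two. Every explicit method has this property when applied in $8d$ substeps. In every dimension, each explicit method other than Euler's has targets that fit random data with probability one, and they lie arbitrarily close to any prescribed Hamiltonian. For the explicit midpoint rule with step $h$ we determine the price of a small loss: among Hamiltonians near the true one whose Hessians deviate from it by at most $M\le h^{-2}$, the least loss has exact order $h^2/(1+hM)$. The trapezoidal rule, in contrast, keeps a loss of order $h^2$ however large the Hessian.
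\end{abstract}

\section{Introduction}
Neural networks are widely used to recover the equations of a physical system from sampled trajectories, and they do so best when known structure is built into the model. For conservative mechanics this structure is that of a Hamiltonian system,
\begin{equation*}
\dot y=X_H(y):=J^{-1}\nabla H(y),\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix},\qquad y\in\R^n,\quad n=2d.
\end{equation*}
An HNet \cite{bertalan,greydanus} replaces $H$ by a network $u$. Given pairs $(y,\phi_h(y))$ from the exact flow, it adjusts $u$ so that a numerical step for $X_u$ carries $y$ to $\phi_h(y)$. Symplectic integrators \cite{srnn} and explicit Runge--Kutta methods \cite{symoden} are both used for this step.

Zhu, Jin and Tang \cite{zjt} compared these choices through the \emph{network target}, a function whose empirical loss vanishes whatever the training data. They showed that for a symplectic integrator the target exists as a formal series in $h$, the Hamiltonian of the inverse modified equation; see also \cite{chv}. They concluded that non-symplectic integrators offer no such guarantee. Exact targets have since been obtained for the symplectic Euler method and the implicit midpoint rule \cite{dm,hu,offen}. On the non-symplectic side, non-existence is proved for one explicit Euler step \cite{dm,zjt}; see also \cite{he}. For other methods it is known that the inverse modified equation is in general not Hamiltonian, and that it describes networks with a bounded complex analytic extension \cite{imde,icml}.

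The integrators studied here are the following. None of them is symplectic \cite{hlw}.
\begin{definition}
An explicit Runge--Kutta method with $s$ stages, applied to $X_u$, is given by
\begin{equation*}
Y_i=y+h\sum_{j<i}a_{ij}k_j,\qquad k_i=X_u(Y_i),\qquad \Phi_h(u,y)=y+h\sum_{i=1}^s b_ik_i,
\end{equation*}
where $\sum b_i=1$. The $Y_i$ are the stages of $y$ and the $k_i$ are its slopes.
\end{definition}
The explicit midpoint rule has $a_{21}=\frac12$ and $b=(0,1)$. The method RK4 has $a_{21}=a_{32}=\frac12$, $a_{43}=1$, all other $a_{ij}=0$, and $b=\frac16(1,2,2,1)$.

The definition of a network target does not mention power series. We therefore ask whether an HNet based on such a method really has no target, and if so, how much loss it must retain. The answer is that it usually has too many. We construct smooth exact targets when there are enough stages; for RK4 this covers both test problems of \cite{zjt}. We construct almost sure targets for every explicit method except Euler's, and they can be placed near the true Hamiltonian or near any other. Finally, for the explicit midpoint rule we find the exact rate at which the loss can be traded for large second derivatives. To our knowledge these are the first general existence results for targets of non-symplectic HNets. They do not conflict with the formal theory, which concerns functions whose derivatives stay bounded as $h\to0$.

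Section \ref{sec:targets} constructs the two kinds of target. Section \ref{sec:loss} estimates the least loss and applies the results to the pendulum and the Kepler problem. Section \ref{sec:con} concludes.

\section{Network targets of explicit integrators}\label{sec:targets}
\subsection{Exact and almost sure targets}
Let $\Omega\subset\R^n$ be a bounded open training domain. The data are pairs $(y,\Psi(y))$ with $y\in\Omega$, where $\Psi:\R^n\to\R^n$ is continuous. The main case is $\Psi=\phi_h$ with $H$ smooth near $\overline\Omega$. We then cut $H$ off so that $H\in C_c^\infty(\R^n)$, which does not change the data for small $h$. Put
\begin{equation*}
F(y)=\frac{\Psi(y)-y}{h},\qquad r(u,y)=\sum_ib_ik_i-F(y),\qquad \Loss(u)=\int_\Omega|r(u,y)|\,dy.
\end{equation*}
Up to normalization, $\Loss$ is the expected loss for uniform sampling.

\begin{definition}
A continuous function $u:\R^n\to\R$ fits $y$ if it is differentiable at the successive stages of $y$ and $r(u,y)=0$. It is a network target if it fits every $y\in\Omega$, and an almost sure network target if it fits almost every $y\in\Omega$.
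\end{definition}
With probability one, an almost sure target has zero training loss and zero test loss on samples drawn from any density on $\Omega$.

Stages with equal rows $(a_{ij})_j$ can be merged, and a last stage of weight zero can be deleted. We therefore assume that \emph{the rows are distinct and $b_s\ne0$}. Then $s=1$ only for Euler's method. Choosing $t_1,\dots,t_{s-1}$ generically and solving for $t_s$, we fix real numbers $t_i$ such that
\begin{equation}\label{eq:shift}
\sum_ib_it_i=0\quad\text{and the numbers}\quad\gamma_i=h\sum_{j<i}a_{ij}t_j\quad\text{are distinct.}
\end{equation}
Note that $\gamma_1=0$. Adding $t_iz$ to each slope $k_i$ moves $Y_i$ by $\gamma_iz$ and leaves the output unchanged. Both constructions below use this freedom to make different stages read different parts of $u$. The first takes $z$ large and constant, and the second takes it small and rough.

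\subsection{Smooth network targets}
\begin{definition}
A method is universal in dimension $n$ if for every $\Omega$ there are $m$ and $\delta>0$ such that every smooth $\Psi$ with $\|\Psi-\mathrm{id}\|_{C^m}<\delta$ has a network target $u\in C^\infty(\R^n)$.
\end{definition}
This property does not depend on $h$, since $\Phi_h(u,\cdot)=\Phi_1(hu,\cdot)$. A universal method has a smooth target for the flow $\phi_h$ of any smooth vector field, Hamiltonian or not, for all small $h$.

We first reduce universality to linear algebra. A matrix $L$ is Hamiltonian if $JL$ is symmetric. Equivalently $L^*=-L$, where $P^*=J^{-1}P^TJ$.

\begin{lemma}\label{lem:crit}
Given Hamiltonian matrices $L_1,\dots,L_s$, define
\begin{equation*}
P_i=I+\sum_{j<i}a_{ij}L_jP_j,\qquad B_i=b_iI+\sum_{j>i}a_{ji}B_jL_j.
\end{equation*}
Suppose that the $P_i$ are invertible, that $\sum b_iL_iP_i=0$, and that the vectors $B_i(P_i^*)^{-1}\xi$, $1\le i\le s$, span $\R^n$ for every $\xi\ne0$. Then the method is universal.
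\end{lemma}
The proof avoids a loss of derivatives by an elliptic gain in the quadratic term, in the spirit of \cite{gunther}. It obtains smoothness from equivariance, as in \cite{em}.

\begin{proof}
Take $h=1$ and an integer $m>n/2+1$. By a cutoff, choose a smooth field $D$ on a large torus that equals $\Psi-\mathrm{id}$ on $\Omega$ and is small in the Sobolev space $H^m$. We seek slopes and stages of the form
\begin{equation*}
k_i(y)=L_iP_iy+w_i(y),\qquad Y_i(y)=P_iy+x_i(y),\qquad x_i=\sum_ja_{ij}w_j,
\end{equation*}
with $w_i$ periodic, such that $\sum b_iw_i=D$ and each 1-form $Jk_i\cdot dY_i$ is closed. The coefficient vector of this form is
\begin{equation*}
(Y_i')^TJk_i=P_i^TJL_iP_iy+\nabla(x_i\cdot JL_iP_iy)+P_i^TJ(w_i-L_ix_i)+(x_i')^TJw_i,
\end{equation*}
and the first two terms are gradients. Let $\Pi$ be the orthogonal projection whose kernel consists of the curl-free periodic fields, and put $N_i=\Pi\big((x_i')^TJw_i\big)$. The form is closed provided that
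\begin{equation}\label{eq:w}
w_i-L_ix_i=(P_i^TJ)^{-1}(g_i-N_i)\qquad\text{with $g_i$ curl-free.}
\end{equation}
By the definition of $B_i$ we have $\sum b_iw_i=\sum B_i(w_i-L_ix_i)$. With $A_i=B_i(P_i^TJ)^{-1}=B_i(P_i^*)^{-1}J^{-1}$, the remaining condition is therefore
\begin{equation}\label{eq:g}
\sum_iA_ig_i=E,\qquad E:=D+\sum_iA_iN_i.
\end{equation}

Solve (\ref{eq:g}) by Fourier series: put $\hat g_i(\xi)=\alpha_i\xi$, where $\alpha$ is the least-norm solution of $\sum\alpha_iA_i\xi=\hat E(\xi)$. For the zero mode use a fixed unit vector in place of $\xi$. By the spanning hypothesis and compactness of the sphere, $|\hat g_i|\le C|\hat E|$, so $E\mapsto g$ is bounded on $H^m$.

The curl of $(x_i')^TJw_i$ has entries $\partial_bx_i\cdot J\partial_aw_i-\partial_ax_i\cdot J\partial_bw_i$, which contain only first derivatives. Since $H^{m-1}$ is an algebra and $\|\Pi v\|_{H^m}\le C\|\operatorname{curl}v\|_{H^{m-1}}$, the map $w\mapsto N_i$ is a bounded quadratic map on $H^m$. The left side of (\ref{eq:w}) is unit triangular in $w$. Hence (\ref{eq:w}) and (\ref{eq:g}) reduce to
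\begin{equation*}
w=\mathcal{A}D+\mathcal{Q}(w,w),
\end{equation*}
with $\mathcal A$ linear and $\mathcal Q$ bilinear, both bounded on $H^m$ and commuting with translations. The implicit function theorem gives a unique small solution, depending smoothly on $D$. As $a\mapsto D(\cdot+a)$ is smooth into $H^m$, so is $a\mapsto w(\cdot+a)$. Thus $w$ is smooth.

Since $x_i$ is small in $C^1$, each $Y_i$ is a diffeomorphism of $\R^n$. Closedness gives smooth functions $u_i$ with $Jk_i=\nabla u_i(Y_i)$. Choose $z$ so large that the compact sets $Y_i(\overline\Omega)+\gamma_iz$ are disjoint. Let $u$ be a smooth function equal to $u_i(x-\gamma_iz)+t_iJz\cdot x$ near the $i$-th set. For $y\in\Omega$, induction on $i$ shows that the stages of $u$ are $Y_i+\gamma_iz$ and its slopes are $k_i+t_iz$. By (\ref{eq:shift}), the output is $y+D(y)=\Psi(y)$.
\end{proof}

\begin{theorem}\label{thm:smooth}
\begin{enumerate}[(i)]
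\item A method that is universal in dimension $2d$ has at least $2d$ stages.
\item RK4 is universal if and only if $d\le2$.
\item Every explicit method, applied in $S\ge8d$ equal substeps, is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use the classical count of jets. The $N$-jet of $\Phi_1(u,\cdot)$ at a point $y_0\in\Omega$ is a polynomial in the derivatives of $u$ of order at most $N+1$ at the $s$ stages of $y_0$. If $s<n$, then $s\binom{n+N+1}{n}<n\binom{n+N}{n}$ for large $N$, so the attainable jets form a null set. Adding a suitable small polynomial, times a cutoff, to the identity gives a map with no smooth target.

(ii) Necessity follows from (i). Let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_3=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and put
\begin{equation*}
\qi=J,\quad\qj=\sigma_3\quad(d=1),\qquad
\qi=\begin{pmatrix}0&\sigma_1\\-\sigma_1&0\end{pmatrix},\quad
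\qj=\begin{pmatrix}0&\sigma_3\\-\sigma_3&0\end{pmatrix}\quad(d=2).
\end{equation*}
In both cases $\qi$, $\qj$ and $\qk=\qi\qj=-\qj\qi$ are Hamiltonian and $\qi^2=-1$. We have $\qj^2=1$ for $d=1$ and $\qj^2=-1$ for $d=2$. Choose
\begin{equation*}
(L_iP_i)_{i=1}^4=(-2\qi,\ \qj,\ \qi,\ -2\qj),\qquad\text{so that}\qquad(P_i)_{i=1}^4=(1,\ 1-\qi,\ 1+\tfrac12\qj,\ 1+\qi).
\end{equation*}
Then $\sum b_iL_iP_i=0$, and the matrices
\begin{equation*}
L_1=-2\qi,\qquad L_2=\frac{\qj-\qk}{2},\qquad L_3=\frac{4\qi-2\qk}{4-\qj^2},\qquad L_4=-\qj-\qk
\end{equation*}
are Hamiltonian. Each $P_i^*P_i$ is a non-zero scalar, so $B_i(P_i^*)^{-1}$ is a non-zero multiple of $B_iP_i$. Also $6B_4=1$ and $6B_3=2-\qj-\qk$.

For $d=1$, the matrices $B_4P_4$ and $B_3P_3$ are non-zero multiples of $1+\qi$ and $3-\qi-2\qk$. The form
\begin{equation*}
\det\big(a(1+\qi)+b(3-\qi-2\qk)\big)=2a^2+4ab+6b^2
\end{equation*}
is positive definite, so these two matrices send each $\xi\neq0$ to independent vectors.

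For $d=2$ we are computing with quaternions. We find $6B_2=\frac15(9+5\qi-2\qj)$ and $6B_1=\frac1{10}(11+\qi+7\qj-2\qk)$. Up to non-zero factors the $B_iP_i$ are
\begin{equation*}
11+\qi+7\qj-2\qk,\qquad7-2\qi-\qj-\qk,\qquad5+\qi-2\qk,\qquad1+\qi.
\end{equation*}
Their coefficient determinant has modulus $110$. Every non-trivial real combination of them is thus a non-zero quaternion, and so is invertible. They therefore send each $\xi\ne0$ to a basis of $\R^4$. Lemma \ref{lem:crit} applies in both cases.

(iii) The composed method again has distinct rows and a non-zero last weight. In the $l$-th substep take $L=0$ except at the last stage, where $L=(S/b_s)K_l$. All stages of that substep have $P=(I+K_{l-1})\cdots(I+K_1)$, and its last stage has $B=(b_s/S)(I+K_S)\cdots(I+K_{l+1})$. The condition $\sum b_iL_iP_i=0$ becomes $(I+K_S)\cdots(I+K_1)=I$.

Let $m=2n-1$, and let $C_1,\dots,C_m$ be Hamiltonian matrices with square $-I$. For $K_1,K_2,\dots$ take
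\begin{equation*}
C_1,-C_1,\dots,C_m,-C_m,\ K,-K,\ 0,\dots,0,\qquad K=\sqrt{1-2^{-m}}\operatorname{diag}(I_d,-I_d).
\end{equation*}
This needs $2m+2=8d$ substeps, and the product is $2^m2^{-m}I=I$. The matrices $B(P^*)^{-1}$ include non-zero multiples of $I-C_l$ and $I+C_l$. It therefore suffices that $C_1\xi,\dots,C_m\xi$ span $\R^n$ for every $\xi\ne0$.

Choose $C_l=U_lJU_l^{-1}$ with $U_l$ symplectic. The conjugates of $J$ span a non-zero ideal of the simple Lie algebra $\mathfrak{sp}(n)$, hence all of it, and $\mathfrak{sp}(n)\xi=\R^n$. So for unit vectors $\xi,\zeta$, the analytic function $U\mapsto\zeta\cdot UJU^{-1}\xi$ is not identically zero on the symplectic group, which is connected. Consider the algebraic sets
\begin{equation*}
\Sigma_l=\{(\xi,\zeta):|\xi|=|\zeta|=1,\ \zeta\cdot C_1\xi=\dots=\zeta\cdot C_l\xi=0\}.
\end{equation*}
We can choose $C_{l+1}$ so that $\zeta\cdot C_{l+1}\xi\ne0$ at a selected point of each irreducible component of $\Sigma_l$. The dimension then drops at each step until the set is empty. As $\dim\Sigma_0=2n-2$, the set $\Sigma_m$ is empty.
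\end{proof}

\subsection{Almost sure network targets}
The targets of Theorem \ref{thm:smooth} have gradients of order $1/h$, so they are far from $H$. We now construct almost sure targets near any prescribed function, with no restriction on the dimension. The first slope is adjusted by the following result.

\medskip
\noindent\textbf{Alberti's theorem} \cite[Theorem 1]{alberti}. \emph{Let $Q\subset\R^n$ be bounded and open, $v:Q\to\R^n$ bounded and Borel, and $0<\eta<1$. There is $\psi\in C^1(\R^n)$, vanishing outside $Q$, such that $\nabla\psi=v$ on $Q$ outside a set of measure at most $\eta|Q|$, and $\|\nabla\psi\|_\infty\le C_n\eta^{-1}\|v\|_\infty$.}
\medskip

The factor $\eta^{-1}$ prevents this theorem alone from reducing the expected loss. We apply it only to an arbitrarily small field, whose purpose is to send the later stages into very small sets. Call a compact set \emph{thin} if it can be covered by finitely many open balls whose radii have arbitrarily small sum. A thin set is null and nowhere dense, and its projections onto lines are null.

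\begin{lemma}\label{lem:sep}
Let $Q\subset\R^n$ be bounded and open, $Z\subset\R^n$ closed and nowhere dense, and $P_2,\dots,P_s:Q\to\R^n$ bounded Borel maps. There are Borel maps $z:Q\to\R^n$ of arbitrarily small supremum norm with the following properties. Each $Y_i=P_i+\gamma_iz$, $i\ge2$, is injective; the set $T_i=\overline{Y_i(Q)}$ is thin and disjoint from $Z$; and $|Y_j^{-1}(T_i)|=0$ for $j\ne i$.
\end{lemma}

\begin{proof}
Work in the Banach space of bounded Borel maps $z$ with the supremum norm. For $i\ge2$ and $N\ge1$, consider the conditions:
\begin{enumerate}[(a)]
\item $T_i$ misses $Z$ and is covered by finitely many open balls with sum of radii less than $1/N$;
\item $\inf\{|Y_i(y)-Y_i(y')|:|y-y'|\ge1/N\}>0$;
\item $|Y_j^{-1}(T_i)|<1/N$ for all $j\ne i$.
\end{enumerate}
They define an open set of $z$. For (c) this holds because $|\{\operatorname{dist}(Y_j,T_i)\le\delta\}|$ decreases to $|Y_j^{-1}(T_i)|$ as $\delta\to0$.

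The set is also dense. Split $Q$ into finitely many Borel pieces of diameter less than $1/N$ on which $Y_i$ has small oscillation. Since $\gamma_i\ne0$, a small change of $z$ makes $Y_i$ constant on each piece, with distinct values $p_l\notin Z$. Then (a) and (b) hold. Now add a small constant $c$ to $z$. In terms of the maps before this addition, the set in (c) becomes $\bigcup_l\{Y_j=p_l+(\gamma_i-\gamma_j)c\}$, which is null for all but countably many $c$. By Baire's theorem, a dense set of $z$ satisfies (a)--(c) for all $i$ and $N$.
\end{proof}

A gradient can be prescribed freely on a small set, an idea that goes back to Whitney \cite{whitney}. We need a version that loses nothing in the supremum norm.

\begin{lemma}\label{lem:thin}
Let $T$ be thin and $U\supset T$ open. Let $w:\R^n\to\R^n$ and $\tilde w:T\to\R^n$ be continuous, with supremum norms less than $W$. There are functions $\psi\in C_c^1(U)$ of arbitrarily small supremum norm such that $w+X_\psi=\tilde w$ on $T$ and $\|w+X_\psi\|_\infty<W$.
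\end{lemma}

\begin{proof}
As $J$ is orthogonal, we may replace $X_\psi$ by $\nabla\psi$. Fix a neighbourhood $U'\Subset U$ of $T$, a common bound $W'<W$ for the two fields, and $\delta>0$. Cover $T$ by finitely many balls in $U'$, with centres $x_l\in T$, on which both fields oscillate by less than $\delta$. Take smooth $\chi_l\ge0$ supported in these balls, with $\sum\chi_l\le1$ and equality on $T$. Put $v_l=\tilde w(x_l)-w(x_l)$.

The set $\{v_l\cdot x:x\in T\}$ is compact and null. So there is a smooth $\sigma_l:\R\to\R$ of arbitrarily small supremum norm with $0\le\sigma_l'\le1$, and $\sigma_l'=1$ on this set. We can thus arrange that $\psi_1=\sum\chi_l(x)\sigma_l(v_l\cdot x)$ satisfies
\begin{equation*}
|\psi_1|\le\delta,\qquad\Big|\nabla\psi_1-\sum\chi_l\sigma_l'v_l\Big|\le\delta.
\end{equation*}
It follows that $|w+\nabla\psi_1-\tilde w|\le3\delta$ on $T$ and $|\nabla\psi_1|\le\max_T|\tilde w-w|+\delta$. Moreover $|w+\nabla\psi_1|\le W'+2\delta$, because $w+\sum\chi_l\sigma_l'v_l$ is a convex combination of $w(x)$ and the vectors $w(x)+v_l$ with $\chi_l(x)\neq0$.

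Repeat the construction with $w+\nabla\psi_1$ and $\delta/2$, and so on. The corrections sum in $C^1$ to a function $\psi$ with $|\psi|\le2\delta$, $|w+\nabla\psi|\le W'+4\delta$, and $w+\nabla\psi=\tilde w$ on $T$.
\end{proof}

Write $\beta=\sum_{i\ge2}|b_i|$.

\begin{theorem}\label{thm:as}
Let $s\ge2$, $h>0$ and $\varepsilon>0$, and let $\Psi$ be any continuous map. Let $u_0$ have a $\lambda$-Lipschitz gradient, and let $\rho>0$ bound $|r(u_0,\cdot)|$ on $\Omega$.
\begin{enumerate}[(i)]
\item There is an almost sure network target $u$ with
\begin{equation}\label{eq:close}
\|u-u_0\|_\infty\le\varepsilon,\qquad\|\nabla(u-u_0)\|_{L^2}\le\varepsilon.
\end{equation}
\item There is a $C^1$ function $u_1$ satisfying (\ref{eq:close}) and $\|\nabla(u_1-u_0)\|_\infty\le2\rho/|b_s|$ that fits all $y\in\Omega$ outside a set of measure $\varepsilon$.
\item If $|b_1|<\beta$ and $h\lambda\le c$, the target in (i) can be chosen so that $u-u_0$ is Lipschitz with constant $C\rho$. Here $c,C>0$ depend only on the method.
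\end{enumerate}
\end{theorem}

\begin{proof}
We construct $C^1$ functions $u_m$, numbers $W_m$, and increasing compact sets $E_m\subset\Omega$ and $Z_m\supset E_m$ such that:
\begin{itemize}
\item $u_m$ fits every $y\in E_m$, and all stages of such $y$ lie in $Z_m$;
\item $Z_m$ is nowhere dense and $|Z_m\setminus E_m|=0$;
\item $w_m=X_{u_m}-X_{u_0}$ satisfies $V_m:=\|w_m\|_\infty<W_m$.
\end{itemize}
Start with $E_0=Z_0=\emptyset$. Given step $m$ and a small $\eta>0$, choose an open set $Q\Subset\Omega\setminus Z_m$ that omits less than $\eta$ of the measure of $\Omega\setminus Z_m$.

\emph{Step 1: slopes with the correct output.} For $y\in Q$ define recursively $P_i=y+h\sum_{j<i}a_{ij}k_j$ and $k_i=X_{u_0}(P_i)+d_i$, where
\begin{equation*}
d_1=w_m(y),\qquad d_i=-\frac{b_1}{\beta}\operatorname{sgn}(b_i)\,w_m(y)\quad(1<i<s),
\end{equation*}
and $d_s$ is determined by $\sum b_ik_i=F$. These maps are continuous on $\overline Q$, and $k_1=X_{u_m}$. The points $P_i$ are within $C_0hV_m$ of the stages of $u_0$, where $C_0$ depends on the method and on an upper bound for $h\lambda$. Hence
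\begin{equation*}
b_sd_s=-r(u_0,y)-\frac{b_1|b_s|}{\beta}w_m(y)+O(h\lambda V_m),
\end{equation*}
and, after enlarging $C_0$,
\begin{equation}\label{eq:d}
|d_i|\le\Big(\frac{|b_1|}{\beta}+C_0h\lambda\Big)V_m+\frac{\rho}{|b_s|}\qquad(i\ge2).
\end{equation}
Choose $W_{m+1}$ larger than both $V_m$ and the right side of (\ref{eq:d}). Since $V_0=0$, we may take $W_1=2\rho/|b_s|$. Under the hypotheses of (iii), with $c$ small, the bracket is at most $\theta=\frac12(1+|b_1|/\beta)<1$. In that case we may take $W_m=\rho/((1-\theta)|b_s|)$ for all $m$.

\emph{Step 2: separating the stages.} Take $z$ from Lemma \ref{lem:sep} with $Z=Z_m$. By (\ref{eq:shift}), the slopes $\tilde k_i=k_i+t_iz$ have stages $Y_i=P_i+\gamma_iz$ and still satisfy $\sum b_i\tilde k_i=F$. Alberti's theorem gives $\psi\in C^1$, vanishing outside $Q$, with $X_\psi=t_1z$ on $Q$ outside a set of measure $\eta$. Since $z$ can be arbitrarily small while $\eta$ is fixed, $\psi$ can be arbitrarily small in $C^1$. In particular we may assume that
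\begin{equation*}
\|w_m+X_\psi\|_\infty<W_{m+1},\qquad\sup_Q|\tilde k_i-X_{u_0}(Y_i)|<W_{m+1}.
\end{equation*}
Remove from $Q$ the exceptional set and the null sets $T_i$ and $Y_j^{-1}(T_i)$, $j\ne i$. Apply Lusin's theorem, and then remove a dense open set of small measure. We obtain a compact nowhere dense set $E\subset Q$ with $|Q\setminus E|<2\eta$, on which $z$ is continuous and $X_{u_m+\psi}=\tilde k_1$. The compact sets $Z_m,E,Y_2(E),\dots,Y_s(E)$ are pairwise disjoint.

\emph{Step 3: prescribing the later slopes.} Each $Y_i$ is continuous and injective on $E$. So the formula
\begin{equation*}
\tilde w(Y_i(y))=\tilde k_i(y)-X_{u_0}(Y_i(y))\qquad(y\in E,\ i\ge2)
\end{equation*}
defines a continuous field on the thin set $T=\bigcup_{i\ge2}Y_i(E)$. Apply Lemma \ref{lem:thin} with $w=w_m+X_\psi$ and $W=W_{m+1}$, in a neighbourhood $U$ of $T$ whose closure misses $Z_m\cup E$. Call the resulting function $\tilde\psi$, and set
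\begin{equation*}
u_{m+1}=u_m+\psi+\tilde\psi,\qquad E_{m+1}=E_m\cup E,\qquad Z_{m+1}=Z_m\cup E\cup T.
\end{equation*}
For $y\in E$ the slopes of $u_{m+1}$ are the $\tilde k_i(y)$, and $u_{m+1}=u_m$ near $Z_m$. The inductive properties follow, and $|\Omega\setminus E_{m+1}|<3\eta$.

\emph{Step 4: the limit.} Take $\eta\le2^{-m}\varepsilon/3$. Both corrections are supported at positive distance from $Z_m$, both can be made uniformly small, and $|\nabla\tilde\psi|\le2W_{m+1}$. Choosing successively $z$, $|U|$ and $\|\tilde\psi\|_\infty$ small, we achieve
\begin{equation*}
|u_{m+1}-u_m|\le\frac{\varepsilon}{2^{m+1}}\min\{1,\operatorname{dist}(\cdot,Z_m)^2\},\qquad\|\nabla(u_{m+1}-u_m)\|_{L^2}\le\frac{\varepsilon}{2^{m+1}}.
\end{equation*}
The function $u_1$ proves (ii). The limit $u=\lim u_m$ satisfies (\ref{eq:close}), and $|u-u_m|\le\varepsilon\operatorname{dist}(\cdot,Z_m)^2$ because the $Z_m$ increase. So $u$ is differentiable at every point of $Z_m$, with the same gradient as $u_m$. It therefore fits every point of $\bigcup E_m$, which proves (i). The uniform bound on $W_m$ gives (iii).
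\end{proof}

For a method of order $\nu$ with $|b_1|<\beta$, the choice $\Psi=\phi_h$, $u_0=H$ gives almost sure targets with $\|\nabla u-\nabla H\|_\infty=O(h^\nu)$. This is the order of target error that \cite{zjt} obtains for symplectic methods. But $u_0$ may equally be a Hamiltonian unrelated to the data. The same freedom is available to ordinary smooth networks.

\begin{corollary}\label{cor:net}
Let $s\ge2$, and let $h$, $\Psi$ and $u_0$ be as in Theorem \ref{thm:as}. There are $\tanh$ networks $\mathrm{net}_l$ with one hidden layer such that $\Loss(\mathrm{net}_l)\to0$ and $\mathrm{net}_l\to u_0$ both uniformly on $\Omega$ and in $H^1(\Omega)$. The same holds for the mean squared loss.
\end{corollary}

\begin{proof}
The residual of $u_1$ in Theorem \ref{thm:as}(ii) is bounded independently of $\varepsilon$ and vanishes outside a set of measure $\varepsilon$. Networks with one hidden $\tanh$ layer are dense in $C^1$ on compact sets \cite{hornik}. Since $\nabla u_1$ is uniformly continuous on compact sets, induction over the stages shows that such approximation of $u_1$ gives uniform approximation of its residual.
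\end{proof}

The corollary fails for Euler's method, whose loss is the $L^1$ distance from $\nabla u$ to $JF$. The condition on the weights in Theorem \ref{thm:as}(iii) is also sharp, apart from the case of equality.

\begin{theorem}\label{thm:sharp}
Suppose that $|b_1|>\beta$, and let $H=\frac12|y|^2$ near $\overline\Omega$. For every $K$ and all sufficiently small $h$, no almost sure network target for $\phi_h$ is $K$-Lipschitz on $\Omega$.
\end{theorem}

\begin{proof}
Identify $\R^n$ with $\mathbb C^d$ so that $X_H(y)=iy$. Let $R$ be the stability polynomial of the method, and let $\zeta(h)=ih+O(h^2)$ be the analytic solution of $R(\zeta)=e^{ih}$. The method applied to $X_*(y)=\zeta y/h$ reproduces the data. A non-constant polynomial cannot have modulus one on an interval of the imaginary axis, so $\operatorname{Re}\zeta\not\equiv0$. Hence the constant $\operatorname{div}X_*$ has modulus at least $ch^N$ for some $N$.

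Suppose that $u$ is such a target, and put $w=X_u-X_*$. Let $V(t)$ be the essential supremum of $|w|$ on the open ball of radius $t\le t_0$ about a fixed point, where the ball of radius $t_0$ lies in $\Omega$. Wherever a Lipschitz function is differentiable, its gradient lies in the convex hull of the limits of nearby gradients taken outside any given null set \cite[Theorem 2.5.1]{clarke}. So $|w|\le V(t)$ at every point of differentiability in the ball.

For almost every $y$ in the ball of radius $t$, the $i$-th slopes of $X_u$ and $X_*$ differ by $w(Y_i)+O(hV(t+Ch))$, and the outputs agree. Hence $|b_1|V(t)\le(\beta+Ch)V(t+Ch)$. Iteration gives $V(t_0/2)\le Ce^{-c/h}$. Since $X_u$ is divergence-free as a distribution, it follows that $|\operatorname{div}X_*|\le Ce^{-c/h}$, a contradiction for small $h$.
\end{proof}

\section{Loss estimates}\label{sec:loss}
In this section $H\in C_c^\infty(\R^n)$, $f=X_H$ and $\Psi=\phi_h$. Constants may depend on $H$ and $\Omega$. If a smooth field $g$ is not curl-free in $\Omega$, there is a divergence-free $v\in C_c^\infty(\Omega,\R^n)$ with $\int g\cdot v=1$. We call $v$ a test field for $g$.

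\subsection{Explicit midpoint rule}
Corollary \ref{cor:net} does not say how large the second derivatives of the network must be. For the explicit midpoint rule we can determine this exactly. Put $\tau=h/2$ and $Y_0(y)=y+\tau f(y)$. Taylor expansion gives
\begin{equation*}
G:=JF=\nabla H(Y_0)+h^2g_h,\qquad g_0=J\Big(\frac1{24}f''(f,f)+\frac16f'f'f\Big),
\end{equation*}
where $g_h(y)$ is smooth in $(y,h)$. The field $h^2J^{-1}g_0$ is the first correction in the inverse modified equation \cite{imde}.

\begin{theorem}\label{thm:law}
Suppose that $g_0$ is not curl-free in $\Omega$. There are $\eta,h_0,c,C>0$ such that, for $0<h\le h_0$ and $0\le M\le h^{-2}$,
\begin{equation*}
\frac{c\,h^2}{1+hM}\le\inf\big\{\Loss(H+\psi):\psi\in C^2,\ \|\nabla\psi\|_\infty\le\eta,\ \|\nabla^2\psi\|_\infty\le M\big\}\le\frac{C\,h^2}{1+hM}.
\end{equation*}
The lower bound holds for every $M\geq0$.
\end{theorem}

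\begin{proof}
Write $u=H+\psi$ and $w=X_\psi$. The second stage is $Y=Y_0+\tau w(y)$, and $Jr=\nabla u(Y)-G$.

\emph{Lower bound.} Let $\eta\le1$ and $\Lambda=1+hM$, so that $|Y'|\le C\Lambda$. The function $\Theta(y)=u(Y)-H(Y_0)-\tau G\cdot w$ satisfies
\begin{equation}\label{eq:theta}
\Theta=\psi+O(h\eta),\qquad\nabla\Theta=h^2(Y_0')^Tg_h-\tau(G')^Tw+(Y')^TJr.
\end{equation}
Integrating the second identity against a test field $v$ for $g_0$ gives
\begin{equation*}
0=h^2+O(h^3)-\tau\int w\cdot G'v+O(\Lambda\Loss(u)).
\end{equation*}
Put $\tilde v=JG'v$, which has compact support and is bounded in $C^1$. Integration by parts and both parts of (\ref{eq:theta}) give
\begin{equation*}
\int w\cdot G'v=-\int\psi\operatorname{div}\tilde v=\int\nabla\Theta\cdot\tilde v+O(h\eta)=O\big(h^2+h\eta+\Lambda\Loss(u)\big).
\end{equation*}
Thus $h^2(1-Ch-C\eta)\le C\Lambda\Loss(u)$, which is the lower bound when $\eta$ and $h_0$ are small.

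\emph{Upper bound.} Let $C_1\geq1$ be a large constant; the implied constants below do not depend on it. If $hM\le C_1$, take $\psi=0$. Otherwise put $\delta=C_1/(hM)\in[C_1h,1)$ and $\ell=\delta h^3$. We take $\psi=\psi_1+\psi_2$, where $\psi_1$ has the required gradient on a family of slabs and $\psi_2$ steers the second stage into those slabs.

Let $\sigma$ be smooth and 1-periodic, with $\sigma'=1$ on $[-\frac14,\frac14]$. The function $\min(a,b)-ab$ vanishes on the boundary of $[0,1]^2$, so it has a Lipschitz $\mathbb Z^2$-periodic extension. Let $\Gamma$ be the convolution of this extension with a radial mollifier of radius $\delta$. Then $|\Gamma|+|\nabla\Gamma|\le C$, $|\nabla^2\Gamma|\le C/\delta$, and
\begin{equation}\label{eq:gamma}
a+\partial_b\Gamma(a,b)\in\mathbb Z\quad\text{if $a$, $b$ and $a-b$ are farther than $2\delta$ from $\mathbb Z$.}
\end{equation}
Tile a fixed bounded neighbourhood of $\overline\Omega$ by cubes $Q$ of side $h$, with centres $x_Q$. Write $g_0(x_Q)=\alpha_Qe_Q$ with $|e_Q|=1$. Take cutoffs $\chi_Q$ supported in $Q$, equal to one at distance at least $h^2$ from its complement, with $|\nabla^k\chi_Q|\le Ch^{-2k}$ for $k\le2$. Define
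\begin{equation*}
\begin{aligned}
\psi_1(y)&=h^2\ell\sum_Q\alpha_Q\,\chi_Q(y)\,\sigma\Big(\frac{e_Q\cdot y}{\ell}\Big),\\
\psi_2(y)&=\frac{\ell^2}{\tau}\sum_Q\chi_Q(Y_0(y))\,\Gamma\Big(\frac{e_Q\cdot Y_0(y)}{\ell},\frac{Je_Q\cdot Y_0(y)}{\ell}\Big).
\end{aligned}
\end{equation*}
Differentiation gives $\nabla\psi_1=O(h^2)$, $\nabla\psi_2=O(\delta h^2)$ and $\nabla^2\psi=O(1/(\delta h))=O(M/C_1)$. So $\psi$ is admissible when $C_1$ is large and $h$ is small. Also $r=O(h^2)$ everywhere.

Call $y\in\Omega$ good if $Y_0(y)$ lies in a cube $Q$ at distance at least $2h^2$ from its complement, and the arguments $(a,b)$ of $\Gamma$ satisfy the condition in (\ref{eq:gamma}). The map $Y_0$ is a diffeomorphism with Jacobian $1+O(h)$, and $\ell\le h$. Hence the remaining points have measure $O(h+\delta)=O(\delta)$.

Let $y$ be good. Since $Je_Q$ is a unit vector orthogonal to $e_Q$,
\begin{equation*}
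\tau\,e_Q\cdot X_{\psi_2}(y)=\tau\,Je_Q\cdot\nabla\psi_2(y)=\ell\big(\partial_b\Gamma(a,b)+O(h)\big).
\end{equation*}
If $Q'$ is the cube containing $y$, then $\nabla\psi_1(y)=h^2\chi_{Q'}\sigma'g_0(x_{Q'})+O(\ell)$ and $g_0(x_{Q'})=\alpha_Qe_Q+O(h)$. Hence $\tau\,e_Q\cdot X_{\psi_1}(y)=O(h^4)$. Together these give
\begin{equation*}
\frac{e_Q\cdot Y}{\ell}=a+\partial_b\Gamma(a,b)+O(h/\delta),
\end{equation*}
which is within $\frac14$ of an integer when $C_1$ is large. Since $Y-Y_0=O(h^3)$, we also have $\chi_Q=1$ near $Y$. Therefore $\nabla\psi_1(Y)=h^2g_0(x_Q)=h^2g_h(y)+O(h^3)$, and
\begin{equation*}
Jr=\nabla H(Y)-\nabla H(Y_0)+\nabla\psi(Y)-h^2g_h(y)=O(h^3+\delta h^2).
\end{equation*}
Adding the contributions of the good and the remaining points gives $\Loss(u)=O(\delta h^2)$, as required.
\end{proof}

The loss of order $h^2$ predicted by the inverse modified equation is thus correct while the Hessian is $O(1/h)$. Beyond that scale, and at least up to $h^{-2}$, the least loss falls in inverse proportion to the Hessian.

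\subsection{Trapezoidal rule}
The non-symplectic method in the experiments of \cite{zjt} is the trapezoidal rule. With both endpoints taken from the data, its residual is
\begin{equation*}
r(u,y)=\tfrac12\big(X_u(y)+X_u(\phi_h(y))\big)-F(y).
\end{equation*}
The network cannot move these two stages, and the formal obstruction is then a real one.

\begin{theorem}\label{thm:trap}
Suppose that $g=J(f''(f,f)+f'f'f)$ is not curl-free in $\Omega$. There is $c>0$ such that, for every $K$ and all sufficiently small $h$, every $u\in C^1$ with $\|\nabla u\|_\infty\le K$ has trapezoidal loss $\Loss(u)\ge ch^2$.
\end{theorem}

\begin{proof}
Let $v$ be a test field for $g$. Put $Nv=\frac12(v\circ\phi_{-h}-v)$ and $v_h=(I-N+N^2)v$. For small $h$, the field $v_h=v+O(h)$ is supported in $\Omega$, and
\begin{equation*}
\tfrac12(v_h+v_h\circ\phi_{-h})=v+N^3v=v+O(h^3).
\end{equation*}
We have $Jr(H,\cdot)=h^2g/12+O(h^3)$, and $\phi_h$ preserves volume. Hence
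\begin{equation*}
\int Jr(u,\cdot)\cdot v_h=\int Jr(H,\cdot)\cdot v_h+\int\nabla(u-H)\cdot(v+N^3v)=\frac{h^2}{12}+O\big((1+K)h^3\big).
\end{equation*}
The left side is at most $\|v_h\|_\infty\Loss(u)$.
\end{proof}

\subsection{Pendulum and Kepler problem}
For $H(p,q)=\frac12|p|^2+V(q)$ we have
\begin{equation*}
Jf''(f,f)=\big(0,\ V'''(p,p)\big),\qquad Jf'f'f=\big(-V''p,\ -V''\nabla V\big).
\end{equation*}
Up to sign, the mixed $(p,q)$ block of the curl is $\frac14V'''p$ for the field of Theorem \ref{thm:law} and $3V'''p$ for that of Theorem \ref{thm:trap}. Both theorems therefore apply whenever $V'''\not\equiv0$ on $\Omega$. This includes the pendulum, $V=-\cos q$ with $d=1$, and the Kepler problem, $V=-1/|q|$ with $d=2$, provided that $\overline\Omega$ avoids collisions.

For both systems and small $h$, the HNet based on RK4 has a smooth network target by Theorem \ref{thm:smooth}. Since $b_1=\frac16<\frac56=\beta$, it also has almost sure targets with gradient error $O(h^4)$. The HNet based on the explicit midpoint rule has almost sure targets with gradient error $O(h^2)$, although by Theorem \ref{thm:law} it has no $C^2$ target with gradient near $\nabla H$. The HNet based on the trapezoidal rule has no targets with gradients bounded as $h\to0$.

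\section{Conclusion}\label{sec:con}
Symplecticity is not necessary for the existence of network targets. The two non-symplectic examples of \cite{zjt}, the Euler step and the trapezoidal rule, evaluate the network only at points fixed by the data. Every other explicit Runge--Kutta method lets the network choose where it is evaluated. Such an HNet can bring its expected loss arbitrarily close to zero on any continuous data while approximating any prescribed smooth Hamiltonian. Without a bound on second derivatives, a small loss therefore shows neither that the Hamiltonian has been found nor that the system is Hamiltonian.

These are statements about the loss function, and we do not claim that training finds the targets constructed here. We have not decided the borderline case $|b_1|=\beta$ of Theorem \ref{thm:as}(iii), nor whether a single RK4 step has smooth targets for all \emph{Hamiltonian} flows when $d\ge3$.

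\end{document}
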